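\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Full amenability of piecewise twice differentiable functions and a balancing law for Hessian jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which differentiable piecewise twice differentiable (PWTD) functions are fully amenable, that is, are locally a convex piecewise linear-quadratic function of a $C^2$ mapping. In every dimension, this happens exactly when the pieces are $C^2$, the jumps of the Hessian between adjacent pieces are $C^1$, and the derivatives of these jumps obey a Kirchhoff-type law along the faces of codimension two. The law is of third order and does not follow from convexity or from smoothness of the pieces. It fails for an explicit convex $C^1$ piecewise cubic function of two variables. Its version for curved interfaces shows that the squared distance to a half-disc is not fully amenable. Hence full amenability is not preserved by expectations, Moreau envelopes or conjugation.
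\end{abstract}

\noindent{\bf AMS classification:} 49J52; 90C30; 41A15

\section{Introduction}

A function $\vartheta:\R^m\to\overline{\R}:=\R\cup\{\infty\}$ is piecewise twice differentiable (PWTD) if its domain is a nonempty finite union of polyhedral sets, on each of which it agrees with a function that is twice differentiable on an open superset. It is piecewise linear-quadratic (PWLQ) if these functions are polynomials of degree at most two. We ask when a PWTD function can be written near a given point as
\begin{equation}\label{rep}
 \vartheta(y)=g(G(y)),\qquad g:\R^N\to\overline{\R}\ \text{convex and PWLQ},\quad G\ \text{of class}\ C^2,
\end{equation}
with no restriction on $N$. Together with a constraint qualification, \eqref{rep} is the definition of full amenability. We answer the question under the following assumption.

\begin{assumption}\label{ass}
\begin{description}
\item[(i)] The function $\vartheta$ is PWTD, and $\dom\vartheta$ is convex with nonempty interior.
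\item[(ii)] The function $\vartheta$ is differentiable on the interior of $\dom\vartheta$.
\end{description}
\end{assumption}

\noindent
Only (ii) is a real restriction. Amenable functions are Clarke regular, which forces a finite union of polyhedra to be locally convex if it is the domain of one, and one can always work in the affine hull of the domain.

The question comes from the work of Liu and Pan \cite{LP22}. They study twice epi-differentiability and parabolic regularity of compositions $f=\vartheta\circ F$ with a PWTD outer function, which they call non-amenable. Such an $f$ can certainly fail to be amenable when it is not Clarke regular. However, their class also contains the case where $F$ is smooth and $\vartheta$ is regular \cite[Section 5.3]{LP22}, and there the name is less clearly deserved. Under Assumption \ref{ass} with $C^2$ pieces, $\vartheta+\rho\|\cdot\|^2$ is locally convex for large $\rho$, so $\vartheta$ is strongly amenable. One might expect that the higher-order terms of the pieces can always be moved into the inner mapping, as they can when $m=1$. Then $\vartheta$ would be fully amenable too.

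Fully amenable functions go back to Rockafellar \cite{Roc88} and to Poliquin and Rockafellar \cite{PR92}. They are a standard setting for second-order calculus; see \cite[Chapter 13]{RW98} and \cite{MR12}. Mohammadi et al.\ \cite{MMS22} relaxed both the constraint qualification and the smoothness of the inner mapping. In these works the representation is part of the data. A continuous fully amenable function is regular and piecewise $C^2$ (the latter is noted, for example, in \cite[Section 4]{LPi26}), but we know of no earlier criterion that decides whether a function with these two properties has a representation \eqref{rep}. The conditions closest to ours occur in other subjects. Piecewise linear functions are described by balanced weights on the faces of codimension one (see, e.g., \cite{BGH24}). Smooth splines are described by conformality conditions around the faces of codimension two \cite{Bil88}. Smoothness across several interfaces can also force extra smoothness where they meet \cite{SS13}. All these conditions hold for every function of the given smoothness, whereas the law below does not.

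To describe the law, note that across an interface $W$ with unit normal $n_W$ the Hessian of $\vartheta$ jumps by $a_Wn_Wn_W^\top$ for a scalar function $a_W$. Suppose that several interfaces leave a face $R$ of codimension two in the unit directions $t_{W,R}$. The law reads
\begin{equation}\label{law}
 \sum_{W\supset R}\big(\partial_{t_{W,R}}a_W\big)(y)\,n_W=0\qquad\text{for}\ y\in R.
\end{equation}
In Section \ref{sec3} we establish a jump formula for all differentiable functions of the form \eqref{rep}, from which \eqref{law} follows. The difficulty is that $g$ may be nonsmooth and that the preimages of its pieces under $G$ may be very irregular closed sets. In Section \ref{sec4} we construct $g$ and $G$ from the jumps and obtain the main result, Theorem \ref{main}: $\vartheta$ is fully amenable if and only if its pieces are $C^2$, the $a_W$ are $C^1$, and \eqref{law} holds. Section \ref{sec5} treats splines, an expected quadratic loss, and squared distance functions. We do not classify PWTD functions with kinks in the interior of their domain.

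\medskip
\noindent{\bf Notation.} We follow \cite{RW98}. The tangent and normal cones to $E$ at $x$ are $\mathcal T_E(x)$ and $\mathcal N_E(x)$, the indicator of $E$ is $\delta_E$, and $\mathbb B(x,r)$ is a closed ball. We write $G'$ for the Jacobian, $\partial_v$ for the derivative in direction $v$, and $\tau_+:=\max\{\tau,0\}$. A function is $C^k$ on a closed convex set if it is the restriction of a $C^k$ function on $\R^m$. For a compact convex set, Whitney's theorem \cite{Whi34} shows that this holds whenever the function is $C^k$ on the relative interior and its derivatives of order at most $k$ extend continuously to the set.

\section{Preliminaries}\label{sec2}

We first recall the property under study.

\begin{definition}(see \cite[Definition 10.23]{RW98})
A function $h$ is strongly amenable at $\overline y\in\dom h$ if $h=g\circ G$ near $\overline y$, where $G$ is $C^2$, $g$ is proper, lower semicontinuous and convex, and
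\begin{equation}\label{cq}
 \mathcal N_{\dom g}(G(\overline y))\cap\ker G'(\overline y)^\top=\{0\}.
\end{equation}
It is fully amenable at $\overline y$ if, in addition, $g$ can be chosen PWLQ.
\end{definition}

\subsection{Subdivided cones}

A \emph{fan} $\Sigma$ is a finite collection of polyhedral convex cones, called its faces, that covers $\R^m$, contains the faces of its members, and in which any two members meet in a common face. Its smallest face is a subspace $L$, and all faces are invariant under translation by $L$. We write $\pi$ for the orthogonal projection onto $L^\perp$.

A \emph{subdivided cone} is a pair $(D,\Sigma)$ in which $D$ is a nonempty convex union of $m$-dimensional faces of $\Sigma$. Its \emph{cells}, \emph{walls} and \emph{ridges} are the faces of dimension $m$, $m-1$ and $m-2$ that meet $\inte D$. Two cells containing a point $y$ are joined by a chain of cells in which consecutive members share a wall containing $y$: follow a generic segment between interior points close to $y$. We call this the \emph{chain property}.

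For each wall $W$ we fix a unit normal $n_W$. If a quantity $h$ is given on each cell, $[h]_W$ denotes its value on the cell into which $n_W$ points minus its value on the other cell adjacent to $W$. For a ridge $R\subset W$, let $t_{W,R}$ be the unit vector orthogonal to $R$ and $n_W$ that points from $R$ into $W$. We fix an orthonormal basis $(e_1,e_2)$ of $R^\perp$ and, in this basis, put $\varepsilon_{W,R}:=\det(t_{W,R},n_W)=\pm1$. Going once around $R$ gives
\begin{equation}\label{tel}
 \sum_{W\supset R}\varepsilon_{W,R}[h]_W=0.
\end{equation}

The \emph{star} of a face $\sigma\subset D$ is the subdivided cone formed by $D+\spn\sigma$ and the fan $\{\sigma'+\spn\sigma\,|\,\sigma\subset\sigma'\in\Sigma\}$. Its smallest face is $\spn\sigma$. It coincides with $(D,\Sigma)$ inside the open set $V_\sigma$, the union of the relative interiors of the faces containing $\sigma$.

We place the reference point of $\vartheta$ at the origin. The hyperplanes through the origin that occur in the descriptions of the pieces yield a subdivided cone $(D,\Sigma)$ such that, near the origin, $\dom\vartheta=D$ and $\vartheta$ agrees on each cell with a twice differentiable function. Any subdivided cone with these properties is said to be \emph{adapted} to $\vartheta$.

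\subsection{Hessian jumps and balanced families}

Let $h$ be differentiable on $\inte D$ and agree with a twice differentiable function on each cell. Then $[\nabla h]_W=0$ on $W$, so the symmetric matrix $[\nabla^2h]_W$ annihilates $n_W^\perp$. Thus
\[
 [\nabla^2h]_W=a_W\,n_Wn_W^\top\quad\text{on}\ W.
\]
The functions $a_W$ are the \emph{Hessian jumps} of $h$. Reversing $n_W$ changes the sign of $a_W$ and affects none of the conditions below.

\begin{definition}
A family $a=(a_W)$, with $a_W$ of class $C^1$ on the wall $W$, is \emph{balanced} if for every ridge $R$ it satisfies \eqref{law} and
\begin{equation}\label{conf}
 \sum_{W\supset R}\varepsilon_{W,R}\,a_W(y)\,n_Wn_W^\top=0\qquad\text{for}\ y\in R.
\end{equation}
The space of balanced families of constants is denoted by $\mathcal Q(D,\Sigma)$.
\end{definition}

By \eqref{tel}, Hessian jumps always satisfy \eqref{conf}. Part (iii) of the next lemma is the usual description of quadratic splines; cf.\ \cite{Bil88}.

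\begin{lemma}\label{basic}
Let $a$ be a balanced family on $(D,\Sigma)$.
\begin{enumerate}
\item[(i)] The family $\chi a$ satisfies \eqref{law} and \eqref{conf} at every point near which $\chi$ is $C^1$.
\item[(ii)] Let $\Sigma'$ refine $\Sigma$. Keep $a_W$ and $n_W$ on the walls of $(D,\Sigma')$ contained in $W$, and put zero on all other walls. The resulting family, still denoted by $a$, is balanced.
\item[(iii)] Every $c\in\mathcal Q(D,\Sigma)$ is the family of Hessian jumps of a $C^1$ function $s_c$ on $D$ that is a quadratic form in $\pi y$ on each cell.
\end{enumerate}
\end{lemma}
\begin{proof}
{\bf(i)} Only \eqref{law} needs checking. We have $t_{W,R}=\varepsilon_{W,R}Jn_W$ for $J:=e_1e_2^\top-e_2e_1^\top$. The additional term produced by the product rule is therefore $\big(\sum_{W\supset R}\varepsilon_{W,R}a_Wn_Wn_W^\top\big)J^\top\nabla\chi$, which vanishes by \eqref{conf}.

\noindent{\bf(ii)} The relative interior of a new ridge lies in that of an old ridge, wall or cell. In the first case the sums are unchanged. In the second they consist of two opposite terms, and in the third all terms vanish.

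\noindent{\bf(iii)} To a generic path in $\inte D$ assign the signed sum of the matrices $c_Wn_Wn_W^\top$ over the walls it crosses. The set $\inte D$ remains simply connected when the faces of dimension at most $m-3$ are removed. So the sum along a closed path is an integer combination of the sums \eqref{conf}, and it vanishes. Starting with zero on one cell, we obtain symmetric matrices $H_C$, one for each cell $C$, that annihilate $L$ and satisfy $[H]_W=c_Wn_Wn_W^\top$. Put $s_c(y):=\frac12\langle y,H_Cy\rangle$ on $C$. Values and gradients match on the walls, and hence everywhere by the chain property.
\end{proof}

For $C^3$ pieces the law has an algebraic form.

\begin{lemma}\label{cubic}
Let $R$ be a ridge and $y\in R$. Suppose that, near $y$, the function $p$ is differentiable on $\inte D$ and $C^3$ on each cell. For $W\supset R$, write the cubic term of the Taylor expansion of $[p]_W(y+v)$ as $\frac12b_W(v)\langle n_W,v\rangle^2$ with $b_W$ linear. Then the Hessian jumps of $p$ satisfy \eqref{law} at $y$ if and only if
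\begin{equation}\label{alg}
 \sum_{W\supset R}\varepsilon_{W,R}\,b_W(v)\,n_Wn_W^\top=0\qquad\text{for all}\ v\in\R^m.
\end{equation}
\end{lemma}
\begin{proof}
The cubic term has the stated form because $[p]_W$ and its gradient vanish on $W$. Moreover, $\partial_ta_W(y)=b_W(t)$ for $t\perp n_W$. Define
\[
 T(u,v,w):=\sum_{W\supset R}\varepsilon_{W,R}\,b_W(u)\langle n_W,v\rangle\langle n_W,w\rangle.
\]
By \eqref{tel}, $T(v,v,v)=0$ for all $v$. Replacing $v$ by $u+v$ with $u\in\spn R$ gives $T(u,v,v)=0$. So $T$ vanishes whenever one argument lies in $\spn R$. On $R^\perp$ we have
\[
 T(e_1,e_2,w)-T(e_2,e_1,w)=\sum_{W\supset R}b_W(t_{W,R})\langle n_W,w\rangle .
\]
Thus \eqref{law} holds at $y$ exactly when $T$ is symmetric in all its arguments. A symmetric trilinear form that vanishes on the diagonal is zero, which proves the lemma.
\end{proof}

\section{Hessian jumps of differentiable compositions}\label{sec3}

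In this section $U\subset\R^m$ is open, $G:U\to\R^N$ is $C^2$, and $g$ is convex and PWLQ. We assume that $h:=g\circ G$ is finite and differentiable on an open set $V\subset U$. No constraint qualification is imposed.

Composing $G$ with the projection onto the affine hull of $\dom g$ does not change $h$ on $V$, so we may suppose that $\dom g$ has interior points. Cutting by hyperplanes, we write $\dom g$ as the union of the $N$-dimensional members $P_1,\dots,P_r$ of a polyhedral complex, where $g$ agrees on $P_i$ with a quadratic polynomial $g_i$ with Hessian $A_i$. For $x\in V$, let $P(x)$ be the face of the complex that has $G(x)$ in its relative interior, and let $I(x):=\{i\,|\,P(x)\subset P_i\}$. Put
\[
 O_i:=\inte\big(V\cap G^{-1}(P_i)\big)\quad\text{and}\quad X_i:=V\cap\cl O_i.
\]
The sets $X_i$ cover $V$, since finitely many nowhere dense sets cannot cover an open set. On $U$ we define $C^1$ matrix fields $M_{ij}$ and continuous $\R^m$-valued alternating bilinear forms $\Gamma_i$ by
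\begin{align*}
 M_{ij}&:=(G')^\top(A_j-A_i)G',\\
 \langle\Gamma_i(v,v'),w\rangle&:=\langle A_i\partial_vG,\partial_{v'}\partial_wG\rangle-\langle A_i\partial_{v'}G,\partial_v\partial_wG\rangle .
\end{align*}
Up to sign, $\Gamma_i$ is the curl of $(G')^\top A_iG'$. It depends on the representation, but we shall see that its jumps depend only on $h$.

We begin with a property of the essentially active functions, in the sense of \cite{Sch12}, of a continuous selection.

\begin{lemma}\label{select}
Let $\phi_1,\dots,\phi_r$ be $C^2$ on an open set, and let $\Phi(x)\in\{\phi_1(x),\dots,\phi_r(x)\}$ for each $x$ in this set. Suppose that either $\Phi$ is twice differentiable, or $\Phi=\max_k\phi_k$ and $\Phi$ is differentiable. If a point $x$ of the set lies in the closure of $\inte\{\Phi=\phi_i\}$, then for every $w$,
\[
 \langle w,\nabla^2\phi_i(x)w\rangle=\lim_{\tau\to0}\tau^{-2}\big[\Phi(x+\tau w)-2\Phi(x)+\Phi(x-\tau w)\big].
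\]
\end{lemma}
\begin{proof}
Let $\varphi$ and $\varphi_k$ be the restrictions of $\Phi$ and $\phi_k$ to a line. We claim that $\varphi$ is twice differentiable also in the second case. At each point $\varphi'=\varphi_k'$ for all active $k$, so $\varphi'$ is continuous. The quotient $(\varphi'(\tau)-\varphi'(0))/\tau$ is bounded and continuous for small $\tau\ne0$, and its cluster values at $0$ are among the numbers $\varphi_k''(0)$. It therefore has one-sided limits. By integration, each of them equals
\[
 \lim_{\tau\to0}2\tau^{-2}[\varphi(\tau)-\varphi(0)-\tau\varphi'(0)]=\max\{\varphi_k''(0)\,|\,\varphi_k(0)=\varphi(0)\},
\]
which proves the claim. In both cases $\varphi''(\tau)$ is one of the numbers $\varphi_k''(\tau)$, because some $\varphi_k$ agrees with $\varphi$ along a sequence of distinct points tending to $\tau$.

Put $c_k:=\langle w,\nabla^2\phi_k(x)w\rangle$, and let $\epsilon>0$ be less than half of every nonzero $|c_k-c_l|$. Choose $\delta>0$ such that $|\langle w,\nabla^2\phi_k(x'+\tau w)w\rangle-c_k|\le\epsilon$ for all $k$ whenever $\|x'-x\|<\delta$ and $|\tau|<\delta$. Take such an $x'$ in $\inte\{\Phi=\phi_i\}$. The second derivative of $\tau\mapsto\Phi(x'+\tau w)$ is always within $\epsilon$ of some $c_k$, and it is within $\epsilon$ of $c_i$ at $\tau=0$. By Darboux's theorem it stays within $\epsilon$ of $c_i$ for $|\tau|<\delta$. Hence
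\[
 |\Phi(x'+\tau w)-2\Phi(x')+\Phi(x'-\tau w)-c_i\tau^2|\le\epsilon\tau^2 .
\]
Letting $x'\to x$ gives the result.
\end{proof}

The next lemma says that, because $h$ is differentiable, $G$ does not see the kinks of $g$ up to second order. This is the only place in this section where the convexity of $g$ is essential.

\begin{lemma}\label{orth}
Let $x\in X_i\cap X_j$ and $u\in P(x)$. Then $\nabla g_j(u)-\nabla g_i(u)$ is orthogonal to $\partial_vG(x)$ and $\partial_v\partial_wG(x)$ for all $v,w$. In particular,
\begin{equation}\label{hessdiff}
 \nabla^2(g_j\circ G)(x)-\nabla^2(g_i\circ G)(x)=M_{ij}(x).
\end{equation}
\end{lemma}
\begin{proof}
For $u\in P_k$, put $\lambda_k^u:=g(u)+\langle\nabla g_k(u),\cdot-u\rangle$. Approaching $u$ from $\inte P_k$ shows that $\nabla g_k(u)\in\partial g(u)$. For $u'\in P_k$, the number $\langle\nabla g_k(u),u'-u\rangle$ is the directional derivative of $g$ at $u$ in direction $u'-u$. Therefore
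\begin{equation}\label{order}
 \lambda_l^u\le g,\qquad\text{and}\qquad \lambda_l^u\le\lambda_k^u\ \ \text{on}\ P_k,\qquad\text{for}\ u\in P_k\cap P_l.
\end{equation}

\noindent{\bf Step 1.} We show that for every $x\in V$ and $u\in P(x)$, the vector $G'(x)^\top\nabla g_l(u)$ is the same for all $l\in I(x)$. For $u=G(x)$, the function $\lambda_l^u\circ G$ touches $h$ from below at $x$, so this vector is $\nabla h(x)$. For general $u$, fix $w$ and choose $k\in I(x)$ with $G(x+\tau_\nu w)\in P_k$ along some sequence $\tau_\nu\downarrow0$. By \eqref{order}, $\lambda_k^u-\lambda_l^u$ is nonnegative on $P_k$ and zero at $G(x)$. Thus
\[
 \langle\nabla g_k(u)-\nabla g_l(u),G'(x)w\rangle\ge0\qquad\text{for all}\ u\in P(x).
\]
The left-hand side is affine in $u$ and vanishes at the relative interior point $G(x)$, so it vanishes on $P(x)$. As $l$ and $w$ are arbitrary, the assertion follows.

\noindent{\bf Step 2.} Let $x$ and $u$ be as in the statement, and put $\Phi:=\max_{k\in I(x)}\lambda_k^u\circ G$. For $x'$ near $x$ we have $P(x')\supset P(x)$ and $I(x')\subset I(x)$. By \eqref{order}, $\Phi(x')=\lambda_k^u(G(x'))$ for every $k\in I(x')$. Hence, near $x'$, $\Phi$ is a selection of the functions $\lambda_k^u\circ G$ with $k\in I(x')$. These have the same value at $x'$ and, by Step 1 applied at $x'$, the same gradient there. So $\Phi$ is differentiable near $x$. Near $x$ it equals $\lambda_i^u\circ G$ on $O_i$ and $\lambda_j^u\circ G$ on $O_j$. By Lemma \ref{select}, these two functions have the same Hessian at $x$. This proves the orthogonality relations, and \eqref{hessdiff} follows from the chain rule with $u=G(x)$.
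\end{proof}

Call a point $x$ of a set $E\subset\R^m$ \emph{thin} if $\dim\spn\mathcal T_E(x)\le m-2$. Call a set \emph{negligible} if it is covered by countably many Lipschitz images of subsets of $\R^{m-2}$ (for $m=1$, if it is empty). By Lemma \ref{thin}, the thin points of any set form a negligible set.

\begin{lemma}\label{rankone}
Let $E\subset X_i\cap X_j$ be a set on which $P(\cdot)$ is constant. Let $x\in E$, and let $n$ be a unit vector with $n^\perp\subset\spn\mathcal T_E(x)$. Then for all $t,t'\perp n$,
\[
 M_{ij}(x)t=0,\qquad(\Gamma_j-\Gamma_i)(x)(t,t')=0,\qquad\partial_tM_{ij}(x)=n\zeta^\top+\zeta n^\top,
\]
where $\zeta:=(\Gamma_j-\Gamma_i)(x)(n,t)$.
\end{lemma}
\begin{proof}
Write $A:=A_j-A_i$. Since $G(E)\subset P(x)$, the vector $\partial_tG(x)$ is parallel to $P(x)$ for $t\in\mathcal T_E(x)$, and hence for all $t\perp n$. Differentiate the relations of Lemma \ref{orth} with respect to $u$ in this direction. It follows that $A\partial_tG(x)$ is orthogonal to all first and second derivatives of $G$ at $x$, which gives the first two identities. It also gives $\langle\zeta,w\rangle=\langle A\partial_nG,\partial_t\partial_wG\rangle$ at $x$, and then
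\[
 \langle A\partial_vG(x),\partial_t\partial_wG(x)\rangle=\langle n,v\rangle\langle\zeta,w\rangle\qquad\text{for all}\ v,w.
\]
The third identity is now the product rule.
\end{proof}

An open set $\Omega\subset V$ is called a \emph{region} if $h$ is twice differentiable on $\Omega$ and every point of $U\cap\cl\Omega$ has arbitrarily small neighborhoods that meet $\Omega$ in a connected set. We can now prove the jump formula.

\begin{theorem}\label{jump}
\begin{enumerate}
\item[(i)] For every region $\Omega$ there are continuous fields $H_\Omega$ and $\Gamma_\Omega$ on $U\cap\cl\Omega$ such that, for all $i$,
\[
 H_\Omega=\nabla^2h=\nabla^2(g_i\circ G)\quad\text{and}\quad\Gamma_\Omega=\Gamma_i\qquad\text{on}\ X_i\cap\Omega .
\]
\item[(ii)] Let $\Omega^+$ and $\Omega^-$ be regions, and let $S\subset V\cap\cl\Omega^+\cap\cl\Omega^-$ be a $C^2$ hypersurface with unit normal field $n$. Then $H_{\Omega^+}-H_{\Omega^-}=a\,nn^\top$ on $S$ for a $C^1$ function $a$, and for every tangent vector $t$ of $S$,
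\begin{equation}\label{jumpformula}
 (\Gamma_{\Omega^+}-\Gamma_{\Omega^-})(n,t)=\tfrac12(\partial_ta)\,n+a\,\partial_tn .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
{\bf(i)} By Lemma \ref{select}, $\nabla^2h=\nabla^2(g_i\circ G)$ on $X_i\cap\Omega$. By \eqref{hessdiff}, $M_{ij}=0$ on $X_i\cap X_j\cap\Omega$. Split this set into finitely many sets $E$ according to the value of $P(\cdot)$. If $x\in E$ is not thin, we can choose $n$ as in Lemma \ref{rankone}. Then $\partial_tM_{ij}(x)=0$ for all $t\perp n$, and that lemma gives $\Gamma_i(x)=\Gamma_j(x)$. So there is a negligible set $Z$ such that $\Gamma_i=\Gamma_j$ on $(X_i\cap X_j\cap\Omega)\setminus Z$ for all $i,j$.

Suppose that $\Gamma_i(\overline x)\ne\Gamma_j(\overline x)$ for some $\overline x\in X_i\cap X_j\cap\Omega$. Let $I:=\{k\,|\,\Gamma_k(\overline x)=\Gamma_i(\overline x)\}$. Take an open ball $B\subset\Omega$ around $\overline x$ on which $\Gamma_k\ne\Gamma_l$ everywhere for $k\in I$ and $l\notin I$, and pick $x'\in(O_i\cap B)\setminus Z$. The lines through $x'$ that meet $Z$ cover a Lebesgue null set. Hence there is $x''\in O_j\cap B$ with $[x',x'']\cap Z=\emptyset$. The sets $\bigcup_{k\in I}X_k$ and $\bigcup_{l\notin I}X_l$ then split this segment into two disjoint nonempty closed parts, which is impossible.

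Thus $\Gamma_\Omega$ is well defined on $\Omega$. It is continuous there, because the sets $X_i\cap\Omega$ form a finite relatively closed cover. Let $\overline x\in U\cap\cl\Omega$. On the connected intersection of $\Omega$ with a small neighborhood of $\overline x$, the field $\Gamma_\Omega$ stays close to just one of the finitely many values $\Gamma_k(\overline x)$. So it has a limit at $\overline x$ and extends continuously. The same reasoning applies to $\nabla^2h$.

\noindent{\bf(ii)} Each $x\in S$ lies in $\cl(X_i\cap\Omega^-)\cap\cl(X_j\cap\Omega^+)$ for some $i,j$. Fixing $i$, $j$ and $P(x)$, we cover $S$ by finitely many sets $E\subset S\cap X_i\cap X_j$. On each of them, by (i) and \eqref{hessdiff},
\[
 H_{\Omega^+}-H_{\Omega^-}=M_{ij}\quad\text{and}\quad\Gamma_{\Omega^+}-\Gamma_{\Omega^-}=\Gamma_j-\Gamma_i.
\]
Almost every $x\in S$, with respect to surface measure, is a non-thin point of such a set $E$, and then $\spn\mathcal T_E(x)=n(x)^\perp$. By Lemma \ref{rankone} and continuity, $H_{\Omega^+}-H_{\Omega^-}=a\,nn^\top$ on all of $S$ for a continuous $a$.

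The function $a$ is a continuous selection of the $C^1$ functions $\langle n,M_{ij}n\rangle$, so it is locally Lipschitz (see \cite[Section 4.1]{Sch12}). Let $x$ be a non-thin point of some $E$ at which $a$ is differentiable. Differentiating $M_{ij}=a\,nn^\top$ along $E$ gives
\[
 \partial_tM_{ij}(x)=n\zeta^\top+\zeta n^\top\quad\text{with}\quad\zeta=\tfrac12(\partial_ta)n+a\,\partial_tn,
\]
first for $t\in\mathcal T_E(x)$ and then by linearity for all $t\perp n$. The map $\zeta\mapsto n\zeta^\top+\zeta n^\top$ is injective, so Lemma \ref{rankone} yields \eqref{jumpformula} almost everywhere on $S$. Its normal component shows that the derivative of the locally Lipschitz function $a$ agrees almost everywhere with a continuous field. Hence $a$ is $C^1$, and \eqref{jumpformula} holds everywhere.
\end{proof}

\section{Full amenability of $\vartheta$}\label{sec4}

For the converse we build a function with prescribed balanced jumps out of the quadratic splines $s_c$ of Lemma \ref{basic}. We start with linear families. The proof uses repeated integration along rays, the device by which multivariate truncated powers and box splines are constructed \cite{BHR93}.

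\begin{lemma}\label{linear}
Let $(D,\Sigma)$ have smallest face $L$, and let $\xi$ be a balanced family of linear functions vanishing on $L$. Then there are a refinement $\Sigma'$ of $\Sigma$ with smallest face $L$ and a linear map $\Lambda:\R^m\to\mathcal Q(D,\Sigma')$ vanishing on $L$ such that $(\Lambda y)_W=\xi_W(y)$ for every wall $W$ of $(D,\Sigma')$ and every $y\in W$.
\end{lemma}
\begin{proof}
By working in $L^\perp$ we may assume that $L=\{0\}$. We may also assume that $m\ge2$, since otherwise $\xi=0$. By Lemma \ref{basic} (ii) we may take all cones of $\Sigma$ to be simplicial.

\noindent{\bf Step 1: a matrix field with jumps $\xi$.} Let $z_1,\dots,z_q$ generate the rays of $\Sigma$ in $D$. Let $\widehat\theta_l$ be the function on $D$ that is linear on each cell, equals $1$ at $z_l$, and vanishes at the other generators. Put $\theta_l:=\min\{\widehat\theta_l,(1-\|\cdot\|_1)_+\}$. By \eqref{conf}, the numbers $\xi_W(z_l)$ with $W\ni z_l$ form a balanced family of constants on the star of $\R_+z_l$. Lemma \ref{basic} (iii) gives a symmetric matrix field $H_l$, constant on each cell containing $z_l$, with $[H_l]_W=\xi_W(z_l)n_Wn_W^\top$ for $W\ni z_l$. Extend it by zero to the other cells, and put $H:=\sum_l\theta_lH_l$.

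The field $H$ is piecewise affine, is continuous on each cell, and has bounded support. Since $\theta_l$ vanishes on the walls not containing $z_l$,
\[
 [H]_W=\Big(\sum_{z_l\in W}\theta_l\,\xi_W(z_l)\Big)n_Wn_W^\top\quad\text{on}\ W,
\]
and the coefficient equals $\xi_W$ near the origin. Write $H(v,w):=\langle v,Hw\rangle$, and consider the distributions
\[
 \Theta(u,v,w):=\partial_uH(v,w)-\partial_vH(u,w)\quad\text{on}\ \inte D.
\]
Their singular parts cancel, because $[H]_W$ is a multiple of $n_Wn_W^\top$. So they are piecewise constant functions with bounded support. For any $u,w,v_1,v_2$,
\begin{equation}\label{ident}
 \partial_u\partial_wH(v_1,v_2)-\partial_{v_1}\partial_{v_2}H(u,w)=\partial_w\Theta(u,v_1,v_2)+\partial_{v_1}\Theta(w,v_2,u).
\end{equation}

\noindent{\bf Step 2: a cubic spline with jumps $\xi$.} For linearly independent $v_1,v_2\in\inte D$, define
\[
 (I_k\varphi)(y):=-\int_0^\infty\varphi(y+\tau v_k)\,d\tau\qquad\text{for}\ y\in\inte D.
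\]
The rays stay in $\inte D$, so $I_1$, $I_2$ and $I_2I_1$ act on the distributions on $\inte D$ with bounded support. They commute with derivatives, and $I_k$ inverts $\partial_{v_k}$. Each $I_k$ preserves piecewise polynomials with polyhedral pieces, as long as the integrals converge, and raises the degree by at most one. If $v_k$ is parallel to no hyperplane bounding a piece, the result is continuous, because the limits of integration over each piece are continuous piecewise affine functions of $y$.

Put $p:=I_2I_1H(v_1,v_2)$. Applying $I_2I_1$ to \eqref{ident} gives
\begin{equation}\label{cont}
 \partial_u\partial_wp-H(u,w)=I_2\big[\partial_wI_1\Theta(u,v_1,v_2)+\Theta(w,v_2,u)\big].
\end{equation}
Choose $v_1$ parallel to no hyperplane bounding an affine piece of $H$. Then $p$ is continuous, and $I_1\Theta(u,v_1,v_2)$ is continuous and piecewise affine. So the bracket in \eqref{cont} is piecewise constant. By multilinearity, its pieces can be chosen independently of $u$, $w$ and $v_2$. Now choose $v_2$ parallel to none of the hyperplanes bounding them. Then \eqref{cont} shows that $\nabla^2p-H$ is continuous on $\inte D$. In particular $p$ is $C^1$ there. Near the origin, $p$ is a polynomial of degree at most three on each cell of some refinement $\Sigma'$, and its Hessian jumps are $\xi$.

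\noindent{\bf Step 3.} For each wall of $(D,\Sigma')$ we thus have $[p]_W=\frac12b_W\langle n_W,\cdot\rangle^2$, where $b_W$ is affine and equals $\xi_W$ on $W$. In particular $b_W$ is linear. Since $\xi$ is balanced, Lemma \ref{cubic} at $y=0$ shows that $\Lambda v:=(b_W(v))_W$ belongs to $\mathcal Q(D,\Sigma')$ for every $v$.
\end{proof}

An \emph{elementary function} on $D$ is a product $\alpha s_c$ of the following kind: $c\in\mathcal Q(D',\Sigma')$ for a subdivided cone with $D'\supset D$, the function $\alpha$ is $C^1$ on $\R^m$, and $y\mapsto\alpha(y)\pi'y$ is $C^2$, where $\pi'$ is the projection associated with $\Sigma'$. Such a function is $C^1$. On a cell $C$ of $(D',\Sigma')$ it equals $\frac12\langle H_C\pi'y,\alpha(y)\pi'y\rangle$, which is $C^2$, and its Hessian jumps are $\alpha c_W$. Families on different fans are added and compared on a common refinement, as in Lemma \ref{basic} (ii).

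\begin{proposition}\label{realize}
Every balanced family $a$ on a subdivided cone $(D,\Sigma)$ is the family of Hessian jumps of a finite sum of elementary functions on $D$.
\end{proposition}
\begin{proof}
We use induction on the codimension of the smallest face $L$. If $L=\R^m$, there are no walls. So let $L\ne\R^m$.

\noindent{\bf Step 1: removing the values and derivatives along $L$.} For $z\in L$, the vector $a(z):=(a_W(z))_W$ lies in $\mathcal Q(D,\Sigma)$. The linear functions $\xi_W^z(y):=\partial_{\pi y}a_W(z)$ vanish on $L$ and form a balanced family. Indeed, \eqref{law} for $\xi^z$ is \eqref{law} for $a$ at $z$, and \eqref{conf} for $\xi^z$ follows by differentiating \eqref{conf} for $a$ along the ridge.

The families considered in Lemma \ref{linear} form a finite-dimensional space. Apply that lemma to a basis and take a common refinement $\Sigma'$. This gives linear maps $\Lambda(z):\R^m\to\mathcal Q(D,\Sigma')$, continuous in $z$, that represent the families $\xi^z$. Let $c^1,\dots,c^q$ be a basis of $\mathcal Q(D,\Sigma')$. By Lemma \ref{extend}, applied to each coordinate, there is a $C^1$ map $\alpha=\sum_\mu\alpha_\mu c^\mu$ on $\R^m$ such that each $\alpha_\mu\pi$ is $C^2$ and
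\[
 \alpha(z)=a(z),\qquad\alpha'(z)\pi=\Lambda(z)\qquad\text{for}\ z\in L.
\]
The function $u_0:=\sum_\mu\alpha_\mu s_{c^\mu}$ has Hessian jumps $\sum_\mu\alpha_\mu c^\mu_W$, which are balanced by Lemma \ref{basic} (i). Subtracting them from $a$ leaves a balanced family $\widetilde a$ on $(D,\Sigma')$. Each $\widetilde a_W$ vanishes on $L$ together with its derivatives along $W$.

\noindent{\bf Step 2: passing to stars.} Let $\sigma$ range over the faces of $\Sigma'$ of dimension $\dim L+1$. The open cones $V_\sigma$ cover $\R^m\setminus L$. Take a smooth partition of unity on the unit sphere of $L^\perp$ subordinate to this cover, and extend it to functions $\chi_\sigma$ of $\pi y/\|\pi y\|$. Then $\nabla\chi_\sigma(y)=O(\|\pi y\|^{-1})$. If $\sigma\not\subset D$, then $V_\sigma$ misses $D$, and we discard $\sigma$.

For $W\supset\sigma$, extend $\widetilde a_W$ to a $C^1$ function on $\spn W$. It is $o(\|\pi y\|)$ locally uniformly along $L$. So $\chi_\sigma\widetilde a_W$, extended by zero on $L$, is $C^1$ on $\spn W$. These functions form a balanced family on the star of $\sigma$. At points of $V_\sigma$ this follows from Lemma \ref{basic} (i), and at all other points the functions vanish together with their derivatives.

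By induction, this family consists of the Hessian jumps of a finite sum $u_\sigma$ of elementary functions on $D+\spn\sigma\supset D$. These jumps vanish outside $V_\sigma$, and in $V_\sigma$ the star coincides with $(D,\Sigma')$. So the Hessian jumps of $u_\sigma$ on $D$ are $\chi_\sigma\widetilde a$. Hence $u_0+\sum_\sigma u_\sigma$ has Hessian jumps $a$.
\end{proof}

Combining Theorem \ref{jump} with Proposition \ref{realize} gives the characterization.

\begin{theorem}\label{main}
Let $\vartheta$ satisfy Assumption \ref{ass}, let $0\in\dom\vartheta$, and let $(D,\Sigma)$ be adapted to $\vartheta$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\vartheta$ is fully amenable at $0$.
\item[(b)] $\vartheta$ has a representation \eqref{rep} near $0$, with no constraint qualification required.
\item[(c)] In a neighborhood of $0$,
\begin{itemize}
\item[(C.1)] $\vartheta$ is $C^2$ on every cell;
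\item[(C.2)] the Hessian jump $a_W$ of $\vartheta$ is $C^1$ on every wall $W$;
\item[(C.3)] the law \eqref{law} holds on every ridge.
\end{itemize}
\end{enumerate}
\end{theorem}
\begin{proof}
The implication (a)$\Rightarrow$(b) is trivial.

\noindent{\bf(b)$\Rightarrow$(c).} Let $U$ be a small open ball around $0$, and let $V:=U\cap\inte D$. For each cell $C$, the convex set $U\cap\inte C$ is a region, so Theorem \ref{jump} (i) gives (C.1). Theorem \ref{jump} (ii), applied to the relative interior of a wall, gives
\[
 (\partial_ta_W)\,n_W=2[\Gamma]_W(n_W,t)\qquad\text{for}\ t\perp n_W.
\]
The right-hand side is continuous on $U\cap W$, which proves (C.2) and extends the identity to $U\cap W$. Since $\Gamma$ is alternating, $[\Gamma]_W(n_W,t_{W,R})=\varepsilon_{W,R}[\Gamma]_W(e_2,e_1)$. Summing over $W\supset R$ and using \eqref{tel} gives (C.3).

\noindent{\bf(c)$\Rightarrow$(a).} Multiply the jumps $a_W$ by a smooth function that has small support and equals $1$ near $0$. The result is a balanced family, by \eqref{tel} and the computation in Lemma \ref{basic} (i). Proposition \ref{realize} provides elementary functions $\alpha_\mu s_\mu$, with cones $D_\mu\supset D$ and projections $\pi_\mu$, such that $\phi:=\vartheta-\sum_\mu\alpha_\mu s_\mu$ has zero Hessian jumps near $0$. By (C.1) and the chain property, the derivatives of $\phi$ up to order two are continuous on $D$ near $0$. So $\phi$ extends to a $C^2$ function near $0$.

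Rescale $\alpha_\mu$ and $s_\mu$ so that $|\alpha_\mu(0)|<1$, and define
\[
 G_\mu^\pm(y):=(1\pm\alpha_\mu(y))\,\pi_\mu y,\qquad g_\mu^\pm:=\pm\tfrac14s_\mu+\rho\|\cdot\|^2\ \ \text{on}\ D_\mu,
\]
with $g_\mu^\pm:=\infty$ outside $D_\mu$. The mappings $G_\mu^\pm$ are $C^2$. Since $\nabla s_\mu$ is Lipschitz, the PWLQ functions $g_\mu^\pm$ are convex for large $\rho$. For $y\in D$ near $0$ we have $G_\mu^\pm(y)\in D_\mu$, and homogeneity gives
\[
 \alpha_\mu(y)s_\mu(y)=\tfrac14s_\mu(G_\mu^+(y))-\tfrac14s_\mu(G_\mu^-(y)).
\]
With $G_0:=\phi-\rho\sum_{\mu,\pm}\|G_\mu^\pm\|^2$, we obtain near $0$
\[
 \vartheta(y)=\delta_D(y)+G_0(y)+\sum_{\mu,\pm}g_\mu^\pm(G_\mu^\pm(y)).
\]
This is a representation \eqref{rep} with $G(y)=(y,G_0(y),(G_\mu^\pm(y))_{\mu,\pm})$ and $\dom g=D\times\R\times\prod_{\mu,\pm}D_\mu$. This cone equals its own tangent cone at $G(0)$. For $v\in\inte D$ we have $(1\pm\alpha_\mu(0))\pi_\mu v\in\inte D_\mu$, so $G'(0)v\in\inte\dom g$. Every nonzero normal at $G(0)$ therefore has a negative inner product with $G'(0)v$, and \eqref{cq} holds.
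\end{proof}

The theorem carries over to the compositions of \cite{LP22} whose inner mapping is a submersion.

\begin{corollary}
Let $\vartheta$ be as in Theorem \ref{main}, and let $F$ be $C^2$ near $\overline x$ with $F(\overline x)=0$ and $F'(\overline x)$ surjective. Then $\vartheta\circ F$ is fully amenable at $\overline x$ if and only if $\vartheta$ satisfies (C.1)--(C.3) near $0$.
\end{corollary}
\begin{proof}
Composing a representation of $\vartheta\circ F$ with a local $C^2$ right inverse of $F$ gives (b). Conversely, \eqref{cq} passes from $G$ to $G\circ F$ because $F'(\overline x)^\top$ is injective.
\end{proof}

\begin{remark}
Condition (C.2) is automatic for $C^3$ pieces, but not for pieces with Lipschitz Hessians. The function $\|y\|^2+\|y\|(y_2)_+^2$ on $\R^2$ has two such pieces and is convex near $0$. Its Hessian jump is $2|y_1|$, so it is not fully amenable at $0$.
\end{remark}

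\begin{remark}
It matters that $G$ is $C^2$ on a neighborhood. If the inner mapping need only be twice differentiable at the reference point, as in \cite{MMS22}, there is no obstruction at interior points of the domain. Indeed, the second-order Taylor polynomials of the pieces at $0$ form a $C^1$ PWLQ function $s$, and $\vartheta-s$ is twice differentiable at $0$.
\end{remark}

\section{Full amenability of specific functions}\label{sec5}

We apply the preceding results to three types of functions:
\begin{itemize}
\item[(I)] functions satisfying Assumption \ref{ass} with $C^3$ pieces, such as $C^1$ splines;
\item[(II)] the expectation of a convex PWLQ loss under a uniformly distributed shift;
\item[(III)] squared distances to planar convex sets with a corner.
\end{itemize}

\subsection{Functions of type I}

For these functions only (C.3) is in question. Whether it is a restriction depends on the geometry of the subdivision.

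\begin{proposition}
Let $(D,\Sigma)$ be a subdivided cone.
\begin{enumerate}
\item[(i)] If the walls around each ridge lie in at most two hyperplanes, then every function of type I to which $(D,\Sigma)$ is adapted is fully amenable at $0$.
\item[(ii)] If the walls around a ridge $R$ span at least three different hyperplanes, then the star of $R$ carries a $C^1$ piecewise cubic function that is convex near $0$ and is not fully amenable at any point of $R$.
\end{enumerate}
\end{proposition}
\begin{proof}
{\bf(i)} Fix a ridge and a point on it near $0$. Let $n_1,n_2$ be unit normals of two distinct hyperplanes containing the walls, and let $\ell_k:=\langle n_k,\cdot\rangle$. The sum in \eqref{alg} has the form $\beta_1(v)n_1n_1^\top+\beta_2(v)n_2n_2^\top$ with linear $\beta_1,\beta_2$. By \eqref{tel}, $\beta_1\ell_1^2+\beta_2\ell_2^2=0$. So $\ell_2^2$ divides $\beta_1$, which forces $\beta_1=\beta_2=0$. Now apply Lemma \ref{cubic} and Theorem \ref{main}.

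\noindent{\bf(ii)} Choose walls $W_1,W_2,W_3\supset R$ with pairwise nonparallel normals $n_k$, and let $\ell_k:=\langle n_k,\cdot\rangle$. Triples of linear forms on $R^\perp$ form a space of dimension six, and cubic forms a space of dimension four. So there is a nonzero triple $(b_1,b_2,b_3)$ with $\sum_k\varepsilon_{W_k,R}b_k\ell_k^2=0$. Hence there is a $C^1$ function $p$ on the star that is a cubic form on each cell, with $[p]_{W_k}=\frac12b_k\ell_k^2$ and no other jumps. The matrices $n_kn_k^\top$ are linearly independent, so \eqref{alg} fails at every point of $R$. The function $p+\|\cdot\|^2$ has the required properties.
\end{proof}

In particular, $C^1$ tensor-product splines are fully amenable in every dimension, whereas $C^1$ cubic splines on planar triangulations need not be.

\subsection{A function of type II}

\begin{proposition}
The function
\[
 \vartheta(y):=\int_0^1\big[(y_1-\tau)_++(y_2-\tau)_+\big]^2\,d\tau\qquad\text{for}\ y\in\R^2
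\]
is convex, and near the origin it is $C^1$ and piecewise cubic. It has no representation \eqref{rep} near the origin.
\end{proposition}
\begin{proof}
The integrand is convex in $y$. The function is symmetric in $y_1$ and $y_2$, and for $y_2\le y_1\le1$ integration gives
\[
 \vartheta(y)=\tfrac13(y_1)_+^3+y_1(y_2)_+^2 .
\]
Up to sign, the pieces differ by $\frac13(y_1-y_2)^3$ across the positive diagonal, and by $\frac13y_1^3$ or $\frac13y_2^3$ across the negative half-axes. The Hessian jumps on these rays vanish. Across the positive $y_1$-axis, with normal $(0,1)$, the difference is $y_1y_2^2$ and the Hessian jump is $2y_1$. Across the positive $y_2$-axis, with normal $(1,0)$, the Hessian jump is $2y_2$. So $\vartheta$ is $C^1$ near $0$, and the sum in \eqref{law} equals $(2,2)\ne0$. The conclusion follows from Theorem \ref{main}, which involves only a neighborhood of $0$.
\end{proof}

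With $F$ the identity, this function is covered by \cite[Section 5.3]{LP22}. That class therefore contains functions that are not fully amenable even when the outer function is convex, differentiable and piecewise polynomial.

\subsection{Functions of type III}

Here some interfaces are curved, and the second term of \eqref{jumpformula} enters.

\begin{proposition}
Let $K\subset\R^2$ be a closed convex set whose boundary near $0$ consists of two $C^\infty$ arcs that meet at $0$ with interior angle in $(0,\pi)$. If either arc has nonzero curvature at $0$, then neither the Moreau envelope $h:=\frac12{\rm dist}^2(\cdot,K)$ of $\delta_K$ nor the conjugate of $\delta_K+\frac12\|\cdot\|^2$ has a representation \eqref{rep} near $0$.
\end{proposition}
\begin{proof}
Along the $k$th arc, let $t_k$ be the unit tangent pointing away from $0$, let $\nu_k$ be the outer unit normal, and let $\kappa_k$ be the curvature, so that $\partial_{t_k}\nu_k=\kappa_kt_k$. The function $h$ is $C^1$. The two arcs and the two rays $\R_+\nu_k(0)$ divide a small disc around $0$ into four regions. The Hessian of $h$ is zero in $\inte K$ and is the identity in $\inte\mathcal N_K(0)$. At a point $x+r\nu_k(x)$, with $x\ne0$ on the $k$th arc and $r>0$, it is
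\[
 \nu_k\nu_k^\top+\frac{r\kappa_k}{1+r\kappa_k}\,t_kt_k^\top .
\]
Suppose that $h$ has a representation \eqref{rep}. Evaluate \eqref{jumpformula} on each of the four curves, with $t$ the outgoing unit tangent and $\Omega^+$ the region into which $n$ points, and pass to the limit at $0$.

On the $k$th arc, $n=\nu_k$ and $a=1$, so the right-hand side tends to $\kappa_k(0)t_k(0)$. On the $k$th ray, $n=t_k(0)$ and $a=-1/(1+r\kappa_k(0))$, so it tends to $\frac12\kappa_k(0)t_k(0)$. The four left-hand sides tend to the successive counterclockwise differences of $\Gamma_\Omega(0)(e_2,e_1)$, which add up to zero. Therefore
\[
 \kappa_1(0)t_1(0)+\kappa_2(0)t_2(0)=0.
\]
The two tangents are linearly independent, so both curvatures vanish, a contradiction. The conjugate of $\delta_K+\frac12\|\cdot\|^2$ is $\frac12\|\cdot\|^2-h$. Its Hessian jumps are opposite to those of $h$, so the same argument applies.
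\end{proof}

A half-disc is defined by one linear and one quadratic inequality whose active gradients are linearly independent, so its indicator is fully amenable at each of its points. By the proposition, the Moreau envelope of this indicator is not fully amenable at either corner.

\appendix
\section{Two auxiliary lemmas}

Both lemmas are versions of classical facts, and we include the short proofs.

\begin{lemma}\label{thin}
The thin points of any set $E\subset\R^m$ form a negligible set.
\end{lemma}
\begin{proof}
If $x$ is thin, some coordinate projection $p:\R^m\to\R^{m-2}$ is injective on $\spn\mathcal T_E(x)$. By the definition of the tangent cone, there is $k\in\mathbb N$ such that $\|x'-x\|\le k\|p(x'-x)\|$ for all $x'\in E\cap\mathbb B(x,1/k)$. The thin points with given $p$ and $k$ that lie in a given set of diameter at most $1/k$ form a Lipschitz image of their projection. Countably many such sets cover all thin points.
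\end{proof}

\begin{lemma}\label{extend}
Let $L\ne\R^m$ be a subspace and $\pi$ the orthogonal projection onto $L^\perp$. Let $\beta:L\to\R$ be $C^1$ and $\gamma:L\to L^\perp$ be continuous. Then there is a $C^1$ function $\alpha$ on $\R^m$ such that $\alpha=\beta$ and $\pi\nabla\alpha=\gamma$ on $L$, and $y\mapsto\alpha(y)\pi y$ is $C^2$.
\end{lemma}
\begin{proof}
Whitney's extension theorem \cite{Whi34} gives a $C^1$ function $\alpha_0$ on $\R^m$ with $\alpha_0=\beta$ and $\nabla\alpha_0=\nabla\beta+\gamma$ on $L$. Let $\eta$ be an even mollifier supported in the unit ball. Put $d(y):=\|\pi y\|$ and
\[
 \alpha(y):=\int\alpha_0(y+d(y)v)\,\eta(v)\,dv.
\]
Then $\alpha$ is continuous and equals $\beta$ on $L$. Off $L$ it is smooth, being the integral of $\alpha_0(x)$ against the kernel $d(y)^{-m}\eta((x-y)/d(y))$. The $j$th derivative of this kernel in $y$ has $L^1$-norm $O(d(y)^{-j})$, and the kernel reproduces affine functions. Subtracting the tangent affine function of $\alpha_0$ at $y$, we find a constant $c$ such that
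\[
 \|\nabla\alpha(y)-\nabla\alpha_0(y)\|+d(y)\|\nabla^2\alpha(y)\|\le c\sup_{x\in\mathbb B(y,d(y))}\|\nabla\alpha_0(x)-\nabla\alpha_0(y)\| .
\]
The right-hand side tends to zero as $y$ approaches a point of $L$. Hence $\nabla\alpha$ extends continuously to $L$ with value $\nabla\alpha_0$, and by the product rule the second derivatives of $\alpha\pi$ extend continuously to $L$. A continuous function whose gradient extends continuously across a proper subspace is $C^1$. Applying this to $\alpha$, and then to the first derivatives of $\alpha\pi$, completes the proof.
\end{proof}

\end{document}
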